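# SKEW BISUBMODULARITY, MIXED LABELS, AND THE LIMITS OF MULTIMORPHISMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber, Krokhin, and Powell showed that multimorphisms do not explain the tractability of skew bisubmodular valued constraint satisfaction problems. We ask whether this remains true when finitely many *mixed labels* are added to the domain. These are jointly distributed rational lotteries over the original labels, priced at expected cost plus optional nonnegative unary surcharges.

The answer changes between three and four labels. The $p/q$-bisubmodular functions have a mixed extension on $p+q+1$ labels that is weakly tree-submodular. In contrast, we construct a finite tractable language on four labels such that, in every mixed extension, all multimorphisms of all arities are shared by one NP-hard binary function. More generally, for each class obtained by regularly triangulating a rational polytope with the chains of a partial order, we give an exact arithmetic criterion for multimorphisms of some mixed extension to certify tractability. Finally, for every rational skew $0<\alpha<1$, we give four $\alpha$-bisubmodular functions that have no submodular extension to any finite lattice, even when arbitrary extensions with randomized rounding are allowed.

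**Key words.** valued constraint satisfaction problem, multimorphism, fractional polymorphism, skew bisubmodularity, tree-submodularity

**AMS subject classifications.** 68Q25, 68Q17, 90C27, 52B20

## 1. Introduction.

Are probabilities needed to explain why a discrete minimization problem is easy? The submodular inequality replaces two assignments by two others without increasing their total cost. Deterministic rules of this kind, acting on any fixed number of assignments, are called *multimorphisms*. They account for all tractable valued constraint satisfaction problems (VCSPs) on two labels [1]. A *fractional polymorphism* produces a random assignment instead, and these account for all tractable finite-valued VCSPs [14].

Thapper and Živný [13] asked whether a multimorphism of fixed arity characterizes the VCSPs solved by the basic linear programming relaxation. Huber, Krokhin, and Powell [6] answered negatively while classifying languages on three labels. Their classification involves the $\alpha$-bisubmodular functions, $0<\alpha\le1$. They exhibited a finite $1/2$-bisubmodular language whose multimorphisms are shared by all unary functions [6, Proposition 5].

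That result keeps the domain fixed. One can, however, add labels without changing the optimum of any instance, and the enlarged language may have new multimorphisms. We will see that one additional label, an even mixture of $0$ and $1$, gives all $1/2$-bisubmodular functions a binary commutative multimorphism. This paper studies when such a repair is possible. As usual, we assume that PTIME $\ne$ NP.

**Related work.** Mixed labels are tuples of labels with averaged costs. The same averaging underlies generalized fractional polymorphisms [11, 14], although the maps used there remain random. Our positive results use the Lovász extension [12], whose convexity for skew bisubmodular functions was proved in [3, 5]. Hirai [4] studies such extensions on complexes of chains. Weak tree-submodularity is due to Kolmogorov [9].

Jonsson, Kuivinen, and Thapper [8] found a tractable language that is not submodular on any lattice on its own domain. Kolmogorov [10] and Iwamasa [7] separated bisubmodular functions from submodular ones under specific Boolean encodings. Our result on lattices allows every finite lattice and every encoding of the labels.

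**Contributions.** We prove three theorems.

1. We consider the tractable classes defined by *frames*, which are rational polytopes regularly triangulated by the chains of a partial order. They include submodularity on a chain and skew bisubmodularity with rational skew. Multimorphisms certify the tractability of some mixed extension exactly when certain projections determined by the frame preserve a common grid (Theorem 3). An explicit frame on four labels fails this test (Corollary 1). Thus the conclusion of [6, Proposition 5], that multimorphisms are insufficient, can be made to survive every mixed extension.
2. Four labels are necessary for this. Every finite tractable core language on at most three labels has a mixed extension that is weakly tree-submodular on a path (Theorem 4).
3. Paths cannot be replaced by lattices in Theorem 4 when the skew is less than one. This holds for arbitrary extensions, mixed or not (Theorem 5).

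The negative part of Theorem 3 concerns mixed extensions only.

## 2. Preliminaries.

### 2.1. Valued constraints and fractional polymorphisms.

A *language* $\Gamma$ on a finite set $D$ of labels is a set of functions $D^n\to\mathbb Q$. The problem VCSP($\Gamma$) is to minimize a positively weighted sum of functions from $\Gamma$, each applied to a tuple of variables. The language is *tractable* if this takes polynomial time for each finite sublanguage. It is a *core* if each label occurs in all optimal solutions of some instance.

A *binary fractional polymorphism* of $f$ is a distribution on operations $g:D^2\to D$ such that
$$\mathbb E\,f(g(x,y))\le \tfrac12\big(f(x)+f(y)\big)\qquad(x,y\in D^n),$$
where $g$ acts coordinatewise. It is *commutative* if all operations in its support are. We do not require idempotence.

**THEOREM 1** (see [11, 14]). *A finite language is tractable if its functions have a common binary commutative fractional polymorphism. Otherwise it is NP-hard.*

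Order $\{-1,0,1\}$ by $0<1$ and $0<-1$. On comparable pairs, let $\wedge_0$ be the minimum and let $\vee_0,\vee_1$ be the maximum. On the pair $\{-1,1\}$, let these operations return $0,0,1$, respectively. A function is *$\alpha$-bisubmodular* if it has the fractional polymorphism that gives them probabilities $1/2$, $\alpha/2$, $(1-\alpha)/2$.

**THEOREM 2** (see [1, 6]). *A tractable core language on at most three labels is submodular on a chain or, after renaming the labels, $\alpha$-bisubmodular for some $\alpha\in(0,1]$.*

### 2.2. Multimorphisms.

For a function $F:E^n\to\mathbb Q$ and $\mathbf x_1,\dots,\mathbf x_n\in E^k$, write
$$F[\mathbf x_1,\dots,\mathbf x_n]=\sum_{i=1}^kF(\mathbf x_1(i),\dots,\mathbf x_n(i)).$$
A map $M:E^k\to E^k$ is a *multimorphism* of $F$ if
$$F[M\mathbf x_1,\dots,M\mathbf x_n]\le F[\mathbf x_1,\dots,\mathbf x_n]$$
always holds. The multimorphisms of a language include the identity maps. They are closed under composition, permuting the inputs, and placing two maps side by side on disjoint inputs.

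A binary multimorphism is *commutative* if $M(x,y)=M(y,x)$. By Theorem 1, every language having such a multimorphism is tractable.

### 2.3. Extensions.

**DEFINITION 1.** An *extension* of $\Gamma$ to a finite set $E\supseteq D$ assigns to each $f\in\Gamma$ a function $F$ on $E$, of the same arity, that agrees with $f$ on $D$. We require one distribution on maps $\rho:E\to D$ such that $\mathbb E f(\rho(x))\le F(x)$ for all $f$ and all tuples $x$.

Passing to an extension preserves the optimal value of every instance, and $\rho$ rounds optimal solutions to optimal solutions.

**DEFINITION 2.** Let $E\subseteq D^m$ contain the constant tuples, which we identify with $D$. A *mixed extension* is one of the form
$$F(x_1,\dots,x_n)=\frac1m\sum_{\omega=1}^m f(x_1(\omega),\dots,x_n(\omega))+\sum_{i=1}^n\sigma_{f,i}(x_i), \tag{1}$$
where the *surcharges* $\sigma_{f,i}:E\to\mathbb Q_{\ge0}$ vanish on $D$.

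Here $\rho$ selects a uniformly random $\omega$. There is no bound on $m$, so any finite family of jointly distributed random labels with rational probabilities is allowed.

## 3. Results.

### 3.1. Frames.

**DEFINITION 3.** A *frame* consists of a partial order on $D$ and a map $\pi:D\to\mathbb Q^r$, $r\ge1$, with the following properties.

1. Each maximal chain is mapped bijectively onto the vertices of an $r$-simplex, and these simplices cover $P=\operatorname{conv}\pi(D)$.
2. There is $\kappa:D\to\mathbb Q$ such that, for each maximal chain $C$ and some affine function $\ell_C$, the function $\kappa_C=\kappa-\ell_C\circ\pi$ is zero on $C$ and positive elsewhere.

In the language of [2], the chains form a regular triangulation of $P$. We call $\pi(x)$ the *position* of $x$.

Each $z\in P$ is the mean position of exactly one distribution supported on a chain. Indeed, a distribution on $C$ with mean $z$ minimizes the expectation of $\kappa$ among all distributions with mean $z$, and every minimizer is supported on $C$.

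For $C=\{c_0<\dots<c_r\}$, put $w_j=\pi(c_j)-\pi(c_{j-1})$. A point in the simplex of $C$ has the form
$$z=\pi(c_0)+\sum_{j=1}^r s_jw_j,\qquad 1\ge s_1\ge\dots\ge s_r\ge0. \tag{2}$$
For $\theta\in[0,1)$, let $\rho_\theta(z)=c_i$, where $i=|\{j:s_j>\theta\}|$. This lays out the chain distribution of $z$ in decreasing order along $[0,1)$, so it does not depend on the choice of $C$.

For uniformly random $\theta$, the operations
$$g_\theta(x,y)=\rho_\theta\big((\pi(x)+\pi(y))/2\big)$$
form a binary commutative fractional operation. On comparable labels, $g_\theta$ is the maximum for $\theta<1/2$ and the minimum otherwise. The *class of the frame* consists of all functions having this fractional polymorphism. It is tractable by Theorem 1.

*Example* 1. A chain placed at the vertices of a simplex gives submodularity on that chain.

*Example* 2. For rational $\alpha\in(0,1]$, order $\{-1,0,1\}$ as in section 2.1 and use the positions $-\alpha,0,1$. Take $\kappa=|\pi|$. The class consists of the $\alpha$-bisubmodular functions.

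*Example* 3 (skew square). Let $D=\{0,a,b,1\}$, with $0<a<1$, $0<b<1$, and $a,b$ incomparable. For rational $0<s<t<1$, put
$$\pi(0)=(0,0),\quad \pi(a)=(1,0),\quad \pi(b)=(s,t),\quad \pi(1)=(1,1).$$
Let $\kappa$ be the indicator of $b$. When $(s,t)=(1/3,2/3)$, the label $g_\theta(a,b)$ is $1$, $a$, $0$ on the successive thirds of $[0,1)$.

In every frame,
$$\mathbb E\,\kappa(g_\theta(x,y))\le\tfrac12(\kappa(x)+\kappa(y)), \tag{3}$$
with equality exactly when $x,y$ are comparable. To see this, subtract $\ell_C\circ\pi$ for a simplex $C$ containing the midpoint.

The next lemma extends the convexity result of [3, 5] to frames, by the usual uncrossing argument.

**LEMMA 1.** *If $f$ belongs to the class of a frame, then $\hat f(z)=\int_0^1f(\rho_\theta(z))\,d\theta$ is convex on $P^n$.*

*Proof.* We show that $\hat f(z)$ is the least expectation of $f$ over distributions on $D^n$ with mean position $z$. This minimum is convex in $z$.

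Fix a strictly increasing $h:D\to\mathbb Z$. Among the optimal distributions, choose one that minimizes $\mathbb E\sum_i\kappa(x_i)$ and, subject to that, maximizes $\mathbb E(\sum_ih(x_i))^2$. Given $x,y$ in its support, replace a small equal mass of each by the distribution of $g_\theta(x,y)$. This preserves the mean position and optimality.

By (3), $x_i$ and $y_i$ must be comparable for every $i$. The replacement is therefore by the coordinatewise minimum and maximum. It increases the last expectation unless $x,y$ are comparable in $D^n$. Hence the support is a chain. Laid out in decreasing order along $[0,1)$, it is $\rho_\theta(z)$. ∎

### 3.2. A dichotomy theorem.

For a maximal chain $C$, let $\Pi_{C,j}$ be the linear projection of $\mathbb Q^r$ that fixes $w_j$ and annihilates the other $w_i$. A *grid* is a finitely generated subgroup of $\mathbb Q^r$ that spans $\mathbb Q^r$. Call a frame *integral* if some grid is mapped into itself by every $\Pi_{C,j}$.

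We also associate a finite language $\Gamma_0$ with the frame. It contains the coordinates of $\pi$, their negatives, and the functions
$$f_{c,d}(x,y)=[x\ge c]\,[y\not\ge d]+K\kappa(x)+K\kappa(y)\qquad(c,d\in D),$$
where a bracketed condition denotes its indicator. Choose a rational $K>0$ such that $K$ times each positive gap in (3) is at least one.

The language $\Gamma_0$ lies in the class of the frame. For the unary functions this is clear. For $f_{c,d}$, if both coordinate pairs are comparable, use submodularity of the first term and equality in (3). Otherwise the $\kappa$ terms gain at least one, while the first term loses at most one.

The following is our main result.

**THEOREM 3.** *Consider any frame.*

(i) *If it is integral, then its whole class has a mixed extension, without surcharges, that has a binary commutative multimorphism.*

(ii) *If it is not integral, then for every mixed extension $\Delta$ of $\Gamma_0$ there is a binary function $W$ that has every multimorphism of $\Delta$ and for which* VCSP($\{W\}$) *is NP-hard.*

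In case (ii), no set of multimorphisms of $\Delta$, finite or infinite, implies tractability.

**COROLLARY 1.** *The skew square is integral if and only if $t(1-s)/(t-s)$ is an integer. In particular, for $(s,t)=(1/3,2/3)$, the finite tractable core language $\Gamma_0$ on four labels satisfies the conclusion of Theorem 3(ii).*

*Proof.* Let $\Pi$ project onto $u=(1,0)$ along $(0,1)$, and let $\Pi'$ project onto $(1-s,1-t)$ along $(s,t)$. The projections of the frame are $\Pi$, $I-\Pi$, $\Pi'$, and $I-\Pi'$. We have
$$\Pi'u=\frac{t}{t-s}(1-s,1-t),\qquad \Pi\Pi'u=\chi u,\qquad \chi=\frac{t(1-s)}{t-s}.$$
A grid meets the line of $u$ in a nonzero cyclic group, so invariance forces $\chi\in\mathbb Z$. Conversely, if $\chi\in\mathbb Z$, then $u$ and $\Pi'u$ generate an invariant grid.

For $(s,t)=(1/3,2/3)$ we get $\chi=4/3$. The language is a core because each of the four positions is the unique minimizer of a linear function. ∎

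In this example one may take $K=2$, so the binary functions are
$$[x\ge c]\,[y\not\ge d]+2[x=b]+2[y=b].$$

### 3.3. Proof of Theorem 3.

*Proof of part* (i). After scaling, an invariant grid $\Lambda$ contains $\pi(D)$. Let $E=\Lambda\cap P$, which is finite. Choose a common denominator $m$ for the coefficients (2) of the points of $E$, and identify $z\in E$ with the tuple $(\rho_{i/m}(z))_{0\le i<m}$. The mixed extension of $f$ is then the restriction of $\hat f$ to $E$.

For $x,y\in E$, write $z=(x+y)/2$ as in (2), and put
$$x\sqcup y=\pi(c_0)+\sum_j\min(2s_j,1)\,w_j,\qquad x\sqcap y=\pi(c_0)+\sum_j\max(2s_j-1,0)\,w_j.$$
Both points lie in $E$, because $w_j\in\Lambda$ and
$$2s_jw_j=\Pi_{C,j}\big(x+y-2\pi(c_0)\big)\in\Lambda.$$
Moreover, $\rho_\theta(x\sqcup y)=\rho_{\theta/2}(z)$ and $\rho_\theta(x\sqcap y)=\rho_{(1+\theta)/2}(z)$. Thus the operations are well defined and commutative. For tuples $x,y$, Lemma 1 gives
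$$\hat f(x\sqcup y)+\hat f(x\sqcap y)=2\hat f\big((x+y)/2\big)\le\hat f(x)+\hat f(y).\qquad ∎$$

For part (ii), fix a mixed extension $\Delta$ of $\Gamma_0$ on $E\subseteq D^m$, and let $\mathcal M$ be its set of multimorphisms. We will either construct $W$ or show that the frame is integral. In the second case, a suitable multimorphism will send the components of a position along $w_1,\dots,w_r$ to different outputs, so that each component belongs to the grid generated by the positions.

View $\mathbf x\in E^k$ as an array with $k$ rows and $km$ cells, each cell holding a label from $D$. Arrays are compared cell by cell. For $x\in E$, let $\pi(x)$ and $\kappa_C(x)$ denote averages over its entries.

Let $E_0\supseteq D$ consist of the labels on which all surcharges of the unary functions vanish. The sum of all the extended unary functions equals the sum of these surcharges. Therefore every $M\in\mathcal M$ maps arrays over $E_0$ to arrays over $E_0$. Since both signs of each coordinate of $\pi$ occur in $\Gamma_0$,
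$$\pi[M\mathbf x]=\pi[\mathbf x]\qquad(\mathbf x\in E_0^k). \tag{4}$$

Fix two comparable labels, denoted $0<1$, and a maximal chain $C^*$ containing them. The function
$$[x\ge1]\,[y\not\ge1]+K\kappa_{C^*}(x)+K\kappa_{C^*}(y) \tag{5}$$
is a nonnegative combination of functions of $\Gamma_0$, plus a constant. Let $G$ be the same combination of their extensions. Then $G$ is a mixed extension of (5) and has all multimorphisms in $\mathcal M$. Put
$$A=\{x\in E_0\cap\{0,1\}^m:G(x,x)=0\}.$$
This set contains $0$ and $1$.

**LEMMA 2.** *Every $M\in\mathcal M$ maps arrays over $A$ to arrays over $A$. On these arrays it is monotone and preserves the number of cells holding $1$.*

*Proof.* If $\mathbf x$ is over $A$, then $G[M\mathbf x,M\mathbf x]=0$, so all cells of $M\mathbf x$ hold labels from $C^*$. Their positions are affinely independent. By (4), each label occupies as many cells in $M\mathbf x$ as in $\mathbf x$.

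The surcharges of $G$ vanish on $A$. Hence, for arrays over $A$, we have $G[\mathbf x,\mathbf y]=0$ exactly when $\mathbf x\le\mathbf y$. Monotonicity follows. ∎

The next proof develops an idea from [6, Lemma 8], which tests a multimorphism on inputs having one exceptional entry.

**LEMMA 3.** *Either a function $W$ as in Theorem 3(ii) exists, or some $M\in\mathcal M$ satisfies*
$$M(1,0,\dots,0)\le M(0,1,\dots,1). \tag{6}$$

*Proof.* For $x,y\in A$, let $\beta(x,y)$ be the minimum, over all $M\in\mathcal M$ of all arities, of the number of cells at which $M(x,0,\dots,0)$ holds $1$ and $M(y,1,\dots,1)$ holds $0$. We claim that
$$\beta[M\mathbf x,M\mathbf y]\ge\beta[\mathbf x,\mathbf y]\qquad(\mathbf x,\mathbf y\in A^k) \tag{7}$$
for every $k$-ary $M\in\mathcal M$.

For each output row $j$, choose $N_j\in\mathcal M$ attaining $\beta((M\mathbf x)(j),(M\mathbf y)(j))$. Form $L\in\mathcal M$ by feeding output $j$ of $M$ into the first input of $N_j$, with all other inputs of the $N_j$ fresh. Pad $\mathbf x$ with zeros and $\mathbf y$ with ones to obtain inputs $\mathbf x',\mathbf y'$ of $L$. The set $S$ of cells where $L\mathbf x'$ holds $1$ and $L\mathbf y'$ holds $0$ has size $\beta[M\mathbf x,M\mathbf y]$.

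For $i\le k$, let $\mathbf x^i$ have $\mathbf x(i)$ in row $i$ and zeros elsewhere. Let $\mathbf y^i$ have $\mathbf y(i)$ in row $i$ and ones elsewhere. Let $S_i$ be the set of cells where $L\mathbf x^i$ holds $1$ and $L\mathbf y^i$ holds $0$. Then:

- $|S_i|\ge\beta(\mathbf x(i),\mathbf y(i))$, by the definition of $\beta$;
- $S_i\subseteq S$, since $\mathbf x^i\le\mathbf x'$ and $\mathbf y^i\ge\mathbf y'$;
- $S_i\cap S_j=\emptyset$ for $i\ne j$, since $\mathbf x^i\le\mathbf y^j$.

This proves (7). Now define, for $x,y\in E$,
$$W(x,y)=\min_{u,v\in A}\big(G(u,x)+G(y,v)-\beta(u,v)/m\big).$$
Applying a multimorphism to the minimizers $u,v$ as well, and using Lemma 2 and (7), shows that $W$ has every multimorphism in $\mathcal M$.

The identity map shows that $\beta(u,v)$ is at most the number of entries where $u$ is $1$ and $v$ is $0$. For any $z\in E$, each such entry contributes at least $1/m$ to $G(u,z)+G(z,v)$. Hence $W(z,z)\ge0$. On the other hand,
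$$W(0,1)\le0,\qquad W(1,0)\le-\beta(1,0)/m.$$
A commutative operation maps the pairs $(1,0)$ and $(0,1)$ to a pair $(z,z)$. If $\beta(1,0)>0$, then $W$ therefore has no binary commutative fractional polymorphism, and it is NP-hard by Theorem 1. If $\beta(1,0)=0$, we obtain (6). ∎

From now on assume that (6) holds.

**LEMMA 4.** *There are $L\in\mathcal M$ and tuples of labels from $\{0,1\}$,*
$$(1,\dots,1)=\mathbf b_0\ge\mathbf b_1\ge\dots\ge\mathbf b_{r+1}=(0,\dots,0),$$
*with the following properties.*

1. *$L(1,\mathbf b_j)\le L(0,\mathbf b_i)$ whenever $i<j$.*
2. *If $X_j$ is the set of cells where $L(1,\mathbf b_j)$ and $L(0,\mathbf b_j)$ differ, then no row meets two of $X_1,\dots,X_r$.*

*Proof.* We first obtain property 1 for a sequence $\mathbf b_0\ge\dots\ge\mathbf b_n$ of any length, running from all ones to all zeros. For $n=1$, use the map $M$ from (6).

Given $L$ for $n$, feed each of its outputs into the first input of a separate copy of $M$. Extend $\mathbf b_0,\dots,\mathbf b_n$ by ones on the fresh inputs, and let $\mathbf b_{n+1}$ be all zeros. The old inequalities persist by monotonicity. The new ones hold because, for all $x,y\in A$,
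$$M(x,0,\dots,0)\le M(1,0,\dots,0)\le M(0,1,\dots,1)\le M(y,1,\dots,1).$$

Take $n=rm^2+1$. By Lemma 2 and property 1, the sets $X_j$ are pairwise disjoint and have $m$ cells each. The rows meeting one of them contain at most $m^2$ cells, and so meet at most $m^2$ of the sets. We can thus greedily choose $r$ of $X_1,\dots,X_{n-1}$ with no two meeting a common row. Keep the corresponding tuples together with $\mathbf b_0$ and $\mathbf b_n$, and renumber. ∎

Let $\Lambda$ be the grid generated by the differences $\pi(e)-\pi(e')$ with $e,e'\in E_0$. The following lemma shows that the frame is integral, which completes the proof of Theorem 3.

**LEMMA 5.** *For every maximal chain $C=\{c_0<\dots<c_r\}$, every $j$, and every $e\in E_0$,*
$$\Pi_{C,j}\big(\pi(e)-\pi(c_0)\big)\in\Lambda.$$

*Proof.* Take $L$ and the $\mathbf b_j$ from Lemma 4. Let $\mathbf s$ be the tuple over $C$ whose entries are at least $c_j$ exactly where $\mathbf b_j$ is $1$, for $0\le j\le r$. For $c\in D$, let $j(c)$ be the least $j$ with $c_j\ge c$, or $r+1$ if there is none. Then $\mathbf s$ is at least $c$ exactly where $\mathbf b_{j(c)}$ is $1$. Put $\mathbf x=(e,\mathbf s)$.

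For each $c\in D$, apply the multimorphism inequality for $L$ to

- the extension of $f_{c,1}$ at the arrays $\mathbf x$ and $(1,\mathbf b_{j(c)})$;
- the extension of $f_{1,c}$ at the arrays $(0,\mathbf b_{j(c)})$ and $\mathbf x$.

The indicator terms vanish on the inputs. On the outputs they count the cells violating the implications
$$L(0,\mathbf b_{j(c)})=1\ \Longrightarrow\ L\mathbf x\ge c\ \Longrightarrow\ L(1,\mathbf b_{j(c)})=1. \tag{8}$$
Let $N$ be the total number of violations.

Define $\Phi:E\to\mathbb Q_{\ge0}$ to be $2K|D|\kappa_C$ plus the $2|D|$ surcharges attached to the arguments in which $\mathbf x$ appears. It vanishes on $C$ and does not depend on $e$.

Now add the $2|D|$ inequalities. For the arrays over $\{0,1\}$, the $\kappa$ terms cancel by Lemma 2, and the surcharges are zero on the input and nonnegative on the output. For $\mathbf x$, equation (4) allows us to replace $\kappa$ by $\kappa_C$. We obtain
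$$N/m+\Phi[L\mathbf x]\le\Phi(e). \tag{9}$$
We proceed by induction on $\Phi(e)$, which takes finitely many values.

*First case: $N>0$.* By (9), every row $e'$ of $L\mathbf x$ has $\Phi(e')<\Phi(e)$, so the lemma holds for these rows. It also holds for the entries of $\mathbf s$, whose projections are $0$ or $w_j$. By (4), $\pi(e)-\pi(c_0)$ is the sum of the corresponding differences for the rows of $L\mathbf x$, minus those for the entries of $\mathbf s$. The claim follows.

*Second case: $N=0$.* We first show that all cells of $L\mathbf x$ hold labels from $C$. Suppose that a cell holds $c\notin C$. By maximality of $C$, some $c_i$ is incomparable with $c$, and then $i<j(c)$. At this cell, (8) gives $L(1,\mathbf b_{j(c)})=1$. Lemma 4 then gives $L(0,\mathbf b_i)=1$, and (8) for $c_i$ gives $c\ge c_i$, a contradiction.

The same conclusions hold for $\mathbf x^0=(c_0,\mathbf s)$, because $\Phi(c_0)=0$ forces $N=0$ in (9). By (8), the conditions $L\mathbf x\ge c_j$ and $L\mathbf x^0\ge c_j$ agree on all cells outside $X_j$.

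Compare the positions of corresponding rows of $L\mathbf x$ and $L\mathbf x^0$. By Lemma 4(2), their difference is a multiple of $w_j$ if the row meets $X_j$, where $1\le j\le r$. It is zero if the row meets none of these sets. All these differences lie in $\Lambda$, and by (4) their sum is $\pi(e)-\pi(c_0)$. The required projection is the sum over the rows meeting $X_j$, so it lies in $\Lambda$. ∎

### 3.4. Three labels.

When $r=1$, every projection is the identity, so the frame of Example 2 is integral. In this case a previously known idempotent multimorphism already suffices.

For real $x,y$, let $x\curlywedge y$ be $0$ if they have opposite signs, and otherwise the one closer to $0$. Put
$$x\curlyvee y=x+y-(x\curlywedge y).$$
On an equally spaced path rooted at $0$, these are Kolmogorov's tree operations [9]. Functions having this multimorphism are called *weakly tree-submodular*.

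**THEOREM 4.** *For integers $0<p\le q$, the $p/q$-bisubmodular functions have a mixed extension, without surcharges, that is weakly tree-submodular on a path with $p+q+1$ vertices. Consequently, every finite tractable core language on at most three labels has a mixed extension that is weakly tree-submodular on a path.*

*Proof.* Let $\alpha=p/q$ and $E=\{-p/q,\dots,0,\dots,q/q\}$. As in Theorem 3(i), the restrictions of the functions $\hat f$ to $E$ form a mixed extension. Given $x,y\in E^n$, put $z=x\curlywedge y$ and
$$u(s,t)=z+s(x-z)+t(y-z),\qquad H(s,t)=\hat f(u(s,t))\qquad(0\le s,t\le1).$$
The function $H$ is convex by Lemma 1. We must prove
$$H(0,0)+H(1,1)\le H(1,0)+H(0,1). \tag{10}$$

Write $\|v\|=\max(v,-v/\alpha)$. The function $\hat f$ is affine wherever the signs of the $u_i$ and the order of the numbers $\|u_i\|$ are fixed. If $x_i,y_i$ do not have opposite signs, then $\|u_i\|$ has the form $\gamma+as$ or $\gamma+bt$ with $\gamma,a,b\ge0$. Otherwise it consists of two pieces of the form $as+bt$ with $ab<0$. Include the zero function among these forms. Then $H$ can bend only along lines on which two distinct forms agree.

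No such line meeting the open unit square has negative slope. Otherwise two forms would satisfy $\varphi-\psi=As+Bt+\gamma$ with $A,B>0$ and $\gamma<0$. The form $\psi$ would have a positive constant term, and hence no negative coefficient. Both coefficients of $\varphi$ would then be positive, which is impossible.

When a bend is crossed in the direction of increasing $s$, convexity therefore makes the gradient jump by a nonnegative multiple of a normal $(A,B)$ with $A>0$ and $B\le0$. So $\partial H/\partial t$ is nonincreasing in $s$ for all but finitely many $t$. Integrating over $t$ and using continuity gives (10).

For the last assertion, apply Theorem 2. Submodularity on a chain is weak tree-submodularity on a path rooted at one end. In the other case, the admissible skews of a finite language are determined by finitely many rational linear inequalities, so one of them is rational. ∎

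For $\alpha=1/2$, the four labels are $(-1,-1)$, $(0,0)$, $(1,0)$, and $(1,1)$. This is the one-label repair mentioned in the introduction.

### 3.5. Trees versus lattices.

We now allow all extensions in the sense of Definition 1. For submodular targets, this includes encoding a label by a tuple and using gadgets with auxiliary variables. Indeed, powers of lattices are lattices, and sums and partial minimization preserve submodularity.

Fix a rational $\alpha\in(0,1)$, and let $\pi$ be as in Example 2. Define
$$g(x,y)=\max\{0,\ \pi(x)-\pi(y)\},$$
$$h(x,y)=\max\{0,\ -\pi(x)-\alpha\pi(y),\ -\alpha\pi(x)-\pi(y)\}.$$
By [6, Proposition 2], a function is $\alpha$-bisubmodular if it is submodular in every orthant and its unary restrictions are $\alpha$-bisubmodular. Both $g$ and $h$ are sublinear functions of the positions. Subadditivity gives the first condition, and convexity gives the second.

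**THEOREM 5.** *For rational $0<\alpha<1$, the $\alpha$-bisubmodular language $\{\pi,-\pi,g,h\}$ has no extension that is submodular on a finite lattice, even if the extended functions may take the value $+\infty$.*

*Proof.* Suppose that $U,V,G,H$ form such an extension, with rounding $\rho$. To distinguish labels from numbers, write $a,o,b$ for $-1,0,1$. We repeatedly use the fact that the zeros of a nonnegative submodular function form a sublattice.

Restrict the lattice to the sublattice generated by $a,o,b$, and put $p(x)=\mathbb E\,\pi(\rho(x))$. We have $U\ge p$ and $V\ge-p$, while $U+V$ vanishes on the generators. Hence $U=-V=p$. Thus $p$ extends $\pi$ and is modular:
$$p(x\wedge y)+p(x\vee y)=p(x)+p(y).$$
By Jensen's inequality,
$$\begin{aligned}G(x,y)&\ge\max\{0,\ p(x)-p(y)\},\\ H(x,y)&\ge\max\{0,\ -p(x)-\alpha p(y),\ -\alpha p(x)-p(y)\}.\end{aligned} \tag{11}$$
Each of the functions
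$$G(x,x),\quad G(a,x),\quad G(x,b),\quad H(a,x)-\alpha(1-p(x)),\quad H(x,a)-\alpha(1-p(x))$$
is nonnegative, submodular, and zero on the generators. So all of them vanish identically.

Let $T=a\vee b$ and $B=a\wedge b$. If $x\ge T$, then $G$ vanishes at
$$(T,T)\vee(a,x)=(T,x)\quad\text{and}\quad(T,T)\vee(x,b)=(x,T).$$
By (11), $p(x)=p(T)$. Dually, $p(x)=p(B)$ whenever $x\le B$.

Put $z=(o\wedge T)\vee B$, so that $B\le z\le T$. Modularity gives first $p(o\wedge T)=p(o)=0$ and then $p(z)=0$. The function $H$ vanishes at $(a,b)$, $(b,a)$, and $(o,o)$. It therefore vanishes at $(T,T)$, $(B,B)$, and $(z,z)$.

Let $u=a\vee z$ and $v=a\wedge z$. Submodularity yields
$$\begin{aligned}
H(T,u)+H(z,v)&\le H(T,a)+H(z,z)=\alpha(1-p(T)),\\
H(u,T)+H(v,z)&\le H(a,T)+H(z,z)=\alpha(1-p(T)),\\
H(u,u)&\le H(T,u)+H(u,T).
\end{aligned}$$
Together with (11), these imply
$$-(1+\alpha)p(u)-2p(v)\le2\alpha(1-p(T)).$$
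Exchanging meet and join gives
$$-(1+\alpha)p(v)-2p(u)\le2\alpha(1-p(B)).$$
Add the two inequalities, and use $p(u)+p(v)=-\alpha$ and $p(T)+p(B)=1-\alpha$. The result is $\alpha(3+\alpha)\le2\alpha(1+\alpha)$. Thus $\alpha\ge1$, a contradiction. ∎

The hypothesis $\alpha<1$ matters here. By a theorem of Ishii, all binary bisubmodular functions can be represented by network cuts; see [7, Theorem 3.2 and section 3.3].

## 4. Conclusion and discussion.

For finite tractable cores on three labels, the failure of multimorphisms disappears after adding finitely many mixed labels. The resulting condition can be taken to be submodularity on a tree, but in general not submodularity on a lattice. On four labels, an arithmetic obstruction can defeat every mixed extension and all its multimorphisms at once.

The proof of Theorem 3(ii) uses the form (1), in which every departure from expected cost is unary. It does not apply to arbitrary extensions, which leaves the following question.

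**PROBLEM 1.** *Does every finite tractable language have an extension, in the sense of Definition 1, with a binary commutative multimorphism?*

We also do not know whether the number $p+q+1$ in Theorem 4 can be reduced by using other multimorphisms.
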